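# Escape directions of projection methods for generalized variational inequalities without solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Extragradient-type methods reveal that a variational inequality has no solution by running off to infinity. We study where they go. For a pseudo-monotone multi-valued mapping in Hilbert space, we compare the standard projection methods, which have a contraction property, with the hybrid methods, which have an expansion property. If the trial points stay within bounded distance of the iterates, then either all their unbounded sequences converge strongly in direction to the same vector, or none converges in direction. The first case holds for every finite-dimensional problem definable in an o-minimal structure. For maximal monotone problems with such a direction, we find the exact speed of escape of the proximal point, extragradient and Mann iterations.

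We also determine the price of forcing a direction, for pseudo-monotone upper semi-continuous mappings with compact values in $\mathbb R^n$, $n\ge3$. We ask that a deterministic method converge in direction on all unsolvable problems, and converge on all solvable ones to a solution at most $\Lambda$ times as far from the initial point as the closest one. Such a method exists if and only if $\Lambda\ge 2^{n-2}$.

**MSC:** 47J20; 47H09; 65K15; 90C33

**Keywords:** generalized variational inequalities; extragradient method; expansion property; cosmic convergence; o-minimal structure

## 1 Introduction

Consider a nonempty closed convex set $X$ in a real Hilbert space $\mathcal H$ and a mapping $F:X\to2^{\mathcal H}$ with nonempty values. The generalized variational inequality asks for $x^*\in X$ and $\xi^*\in F(x^*)$ with

$$\langle \xi^*,x-x^*\rangle\ge0,\quad\forall x\in X.\tag{1.1}$$

Two families of projection methods are used for this problem. The extragradient method and its variants [2–4] have a contraction property: the distance to each solution never increases. The hybrid methods, which originate in [5, 6], have an expansion property: the distance from $x^0$ never decreases. Chen, Wang and Wang [1] proposed a method of the second kind for (1.1) with two aims. It should converge to the solution closest to $x^0$, and it should diverge if there is no solution; see also [7]. We ask what the divergent sequence says about the problem, and whether convergence of its direction is compatible with the first aim.

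For a nonexpansive mapping $T$, Pazy [8] proved that $T^kx/k\to-v$, where $v$ is the element of least norm in the closure of the range of $I-T$. Resolvents and semigroups behave similarly [9]. This gives no direction when $v=0$, as happens for weakly infeasible conic programs [10]. Bauschke, Douglas and Moursi [11] conjectured that $T^kx/\|T^kx\|$ converges for every fixed-point-free $T$ in finite dimension, a property called cosmic convergence. Ryu [12] disproved this; see also [13]. Positive results exist for semialgebraic gradient flows [14].

The closest work is that of Ji, Dudík, Schapire and Telgarsky [15]. For empirical risks of linear predictors, they showed that gradient descent and the regularization path have the same limit direction whenever either has one. We borrow from them the idea of comparing the iterates with such a path.

In this paper we obtain three results.

1. For pseudo-monotone $F$, with no continuity assumption, the direction of escape belongs to the problem. All unbounded sequences that are contractive or expansive in a local sense share it, or none has one (Theorem 3.1). It exists for every definable problem in $\mathbb R^n$, so the conjecture of [11] is true for definable mappings (Corollary 3.1).
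2. For maximal monotone problems that have a direction, one scalar integral gives the speed of four classical iterations (Theorem 3.2). In particular, if $T$ is a semialgebraic nonexpansive mapping of $\mathbb R^n$ without fixed points, then $T^kx/k^\gamma$ has a nonzero limit for some rational $\gamma\in(0,1]$.
3. For pseudo-monotone upper semi-continuous mappings with compact values in $\mathbb R^n$, $n\ge3$, a direction can always be forced. A deterministic method that does so must give up the closest solution, and the least possible loss is the factor $2^{n-2}$ (Theorems 3.3 and 3.4).

Section 2 collects the tools and constructs the comparison path. Section 3 proves the results in the order above.

## 2 Preliminaries

We write $P_K$ for the projection onto a closed convex set $K$, $N_K$ for its normal cone and $\operatorname{ri}K$ for its relative interior. Put $B_r=\{x:\|x\|\le r\}$, $\hat x=x/\|x\|$ and $d_X=\operatorname{dist}(0,X)$. All limits are in norm. A sequence *escapes in the direction* $u$ if $\|x^k\|\to\infty$ and $\hat x^k\to u$.

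Throughout, $F$ is *pseudo-monotone*: for $x,y\in X$, $\xi\in F(x)$ and $\zeta\in F(y)$,

$$\langle\xi,y-x\rangle\ge0\ \Longrightarrow\ \langle\zeta,y-x\rangle\ge0 .$$

Solutions are understood in the sense of Minty:

$$X^*=\{z\in X:\langle\zeta,y-z\rangle\ge0,\ \forall y\in X,\ \zeta\in F(y)\}.$$

As is well known, this is the solution set of (1.1) if $F$ is upper semi-continuous with compact convex values, as in [1], or if $F+N_X$ is maximal monotone.

**Lemma 2.1** *The following known statements hold.*

(i) [16] *Let $G(y)\subset\mathcal H$, $y\in Y\subset\mathcal H$, be weakly compact. If $\operatorname{conv}\{y_1,\dots,y_m\}\subset\bigcup_iG(y_i)$ for all finite subsets of $Y$, then $\bigcap_yG(y)\neq\emptyset$.*

(ii) [17] *If $A$ is maximal monotone, then $\overline{\operatorname{ran}}\,A$ is convex. Moreover, $A+N_{B_r}$ is maximal monotone when the domain of $A$ meets the interior of $B_r$.*

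(iii) [18] *A bounded function of one real variable that is definable in an o-minimal expansion of the real field has a limit at $+\infty$. A positive semialgebraic function is asymptotic to $cr^{-\alpha}$ for some $c>0$ and rational $\alpha$.*

(iv) [19] *A lower semi-continuous mapping from a metric space to the nonempty closed convex subsets of $\mathbb R^n$ has a continuous selection.*

(v) [20] *If $\Phi$ is a nonempty compact convex set of dimension at most $d$ with centroid $c$, then $(d+1)c-q\in d\,\Phi$ for all $q\in\Phi$.*

As in the classical existence theory [21], we truncate the problem by balls. For $r>d_X$ let

$$Z(r)=\{z\in X\cap B_r:\langle\zeta,y-z\rangle\ge0,\ \forall y\in X\cap B_r,\ \zeta\in F(y)\}.$$

**Lemma 2.2** *The set $Z(r)$ is nonempty. If $X^*=\emptyset$, it consists of one point $z(r)$, and $\|z(r)\|=r$.*

*Proof* For $y\in X\cap B_r$, the set $G(y)=\{z\in X\cap B_r:\langle\zeta,y-z\rangle\ge0,\ \forall\zeta\in F(y)\}$ is weakly compact. If $z$ is a convex combination of points $y_i$ and $\xi\in F(z)$, then $\langle\xi,y_i-z\rangle\ge0$ for some $i$, so $z\in G(y_i)$. Lemma 2.1(i) gives $Z(r)\ne\emptyset$.

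Suppose $z\in Z(r)$ and $\|z\|<r$. Given $y\in X$, choose $t\in(0,1)$ with $w=z+t(y-z)\in B_r$. For $\xi\in F(w)$ we have $\langle\xi,w-z\rangle\ge0$, hence $\langle\xi,y-w\rangle\ge0$. Pseudo-monotonicity yields $\langle\zeta,y-z\rangle\ge0$ for all $\zeta\in F(y)$, so $z\in X^*$. Thus, if $X^*=\emptyset$, the convex set $Z(r)$ lies on a sphere and is a single point. □

**Definition 2.1** A problem with $X^*=\emptyset$ has the *escape direction* $u$ if $z(r)/r\to u$ as $r\to\infty$.

Such a $u$ is a solution at infinity: it is a recession direction of $X$, and $\langle\zeta,u\rangle\le0$ for all $\zeta\in F(X)$. This follows by dividing the inequalities defining $Z(r)$ by $r$.

When there is no solution, the points $z(r)$ can replace solutions in the contraction and expansion properties.

**Definition 2.2** Let $X^*=\emptyset$. Let $\{x^k\}$ be unbounded and put $R_k=\max_{i\le k}\|x^i\|$. Suppose that $R_{k+1}/R_k\to1$, and let $r_k>d_X$ be nondecreasing with $r_k/R_k\to1$. The sequence is

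(i) *locally contractive* if, for some summable $\delta_k\ge0$,
$$\|x^{k+1}-z(r)\|^2\le\|x^k-z(r)\|^2+\delta_k,\quad\forall k,\ \forall r\ge r_k;$$

(ii) *locally expansive* if $\|x^k-x^0\|$ is nondecreasing and
$$\langle z(r)-x^k,x^0-x^k\rangle\le0,\quad\forall k,\ \forall r\ge r_k.$$

## 3 Main results

We first check that the usual methods satisfy Definition 2.2. Given an iterate $x^k\in X$, a trial point $y^k\in X$ and $\zeta^k\in F(y^k)$, set

$$H_k^1=\{x:\langle\zeta^k,x-y^k\rangle\le0\},\qquad H_k^2=\{x:\langle x-x^k,x^0-x^k\rangle\le0\}.$$

The updates of [3, 4] are

$$x^{k+1}=P_X(P_{H_k^1}(x^k))\quad\text{and}\quad x^{k+1}=P_{X\cap H_k^1}(x^k),\tag{3.1}$$

and the hybrid update of [1] is

$$x^{k+1}=P_{X\cap H_k^1\cap H_k^2}(x^0).\tag{3.2}$$

**Lemma 3.1** *Let $X^*=\emptyset$, and let the trial points be chosen in any way such that $\sup_k\|y^k-x^k\|<\infty$. An unbounded sequence generated by (3.1) is locally contractive. One generated by (3.2) is locally expansive.*

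*Proof* Take $c>\sup_k\|y^k-x^k\|$ and $r_k=R_k+c$. If $r\ge r_k$, then $z(r)\in X\cap H_j^1$ for all $j\le k$.

The mappings in (3.1) are nonexpansive and fix both $z(r)$ and $y^k$. This gives the contraction inequality and $\|x^{k+1}-x^k\|\le2c$.

For (3.2), we have $H_0^2=\mathcal H$ and $X\cap H_j^1\cap H_j^2\subset H_{j+1}^2$. By induction, $z(r)\in H_j^2$ for $j\le k+1$. Since $x^k=P_{H_k^2}(x^0)$,

$$\|x^k-x^0\|\le\|x^{k+1}-x^0\|\le\|z(r_k)-x^0\|.$$

In particular, $R_{k+1}\le R_k+c+2\|x^0\|$. □

**Remark 3.1** The proof is unchanged if $H_k^1$ is intersected over all $\zeta^k\in F(y^k)$. In [1], $y^k$ lies between $x^k$ and $P_X(x^k-\xi^k)$ with $\xi^k\in F(x^k)$. The condition on the trial points therefore holds if $F$ is bounded. In general, it can be enforced by starting the line search within distance $1$ of $x^k$.

Monotone problems carry additional information in the multiplier of the ball constraint.

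**Lemma 3.2** *Let $A=F+N_X$ be maximal monotone and $X^*=\emptyset$. For each $r>d_X$ there is $\omega(r)>0$ with*

$$-\omega(r)\hat z(r)\in A(z(r)).$$

*Every such choice of $\omega$ is nonincreasing.*

*Proof* By the definition of $Z(r)$, the pair $(z(r),0)$ is monotonically related to the graph of $A+N_{B_r}$. By Lemma 2.1(ii) it belongs to that graph. This gives $\omega(r)\ge0$, and $\omega(r)=0$ would imply $z(r)\in X^*$. For $r<s$ and $c=\langle\hat z(r),\hat z(s)\rangle\le1$, monotonicity gives the middle inequality in

$$\omega(s)(s-r)\le\omega(s)(s-rc)\le\omega(r)(sc-r)\le\omega(r)(s-r).\qquad\square$$

In this setting put $r_*=d_X+1$. Take bounded step sizes $\lambda_k>0$ with $t_k=\sum_{i<k}\lambda_i\to\infty$, and consider the following iterations from $x^0\in X$.

(a) The proximal point method $x^{k+1}=(I+\lambda_kA)^{-1}x^k$.

(b) The extragradient method $y^k=P_X(x^k-\lambda_kF(x^k))$, $x^{k+1}=P_X(x^k-\lambda_kF(y^k))$, where $F$ is single-valued and $L$-Lipschitz and $\lambda_kL\le\sigma<1$.

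(c) The projection method $x^{k+1}=P_X(x^k-\lambda_k\xi^k)$, $\xi^k\in F(x^k)$, where $F$ is bounded and $\sum\lambda_k^2<\infty$.

(d) The Mann iteration $x^{k+1}=x^k-\lambda_kF(x^k)$, where $X=\mathcal H$, $F=I-T$ with $T$ nonexpansive, and $\lambda_k\le1$. This includes $x^k=T^kx^0$.

**Lemma 3.3** *Under the assumptions of Lemma 3.2, each of (a)–(d) generates a locally contractive sequence. Moreover, there are $c\ge0$ and summable $\delta_k\ge0$ such that, for all $k$ and all $r\ge r_*$,*

$$\|x^{k+1}-z(r)\|^2\le\|x^k-z(r)\|^2+2\lambda_k\omega(r)\big(\|x^k\|+c-r\big)+\delta_k.\tag{3.3}$$

*Proof* We claim that, for some constant $\kappa$ and all $z\in X$, $b\in A(z)$,

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2\lambda_k\langle b,x^k-z\rangle+\kappa\lambda_k\|b\|(1+\|b\|)+\delta_k.\tag{3.4}$$

In (b), the two projection inequalities give

$$\begin{aligned}\|x^{k+1}-z\|^2\le{}&\|x^k-z\|^2-\|x^k-y^k\|^2-\|x^{k+1}-y^k\|^2\\&+2\lambda_k\langle F(x^k)-F(y^k),x^{k+1}-y^k\rangle-2\lambda_k\langle F(y^k),y^k-z\rangle .\end{aligned}$$

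By the Lipschitz condition and monotonicity,

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-(1-\sigma^2)\|x^k-y^k\|^2-2\lambda_k\langle b,y^k-z\rangle .$$

The last inequality also holds in (a), with $y^k=x^{k+1}$ and $\sigma=0$. In both cases, (3.4) follows from $2\lambda_k\|b\|s-(1-\sigma^2)s^2\le\lambda_k^2\|b\|^2/(1-\sigma^2)$.

In (c), expanding $\|x^k-\lambda_k\xi^k-z\|^2$ gives (3.4) with $\delta_k=\lambda_k^2\|\xi^k\|^2$.

In (d), nonexpansiveness of $I-\lambda_kF$ gives $\|x^{k+1}-z+\lambda_kb\|\le\|x^k-z\|$. Also

$$\|F(x^{k+1})\|\le\|x^{k+1}-Tx^k\|+\|x^k-x^{k+1}\|=\|F(x^k)\|,$$

so $\|x^{k+1}-x^k\|\le\|F(x^0)\|$. Squaring the first inequality gives (3.4).

Taking $z=z(r)$ and $b=-\omega(r)\hat z(r)$ in (3.4) proves (3.3) with $c=\kappa(1+\omega(r_*))/2$. If the sequence were bounded, summing (3.3) for a large fixed $r$ would contradict $t_k\to\infty$. With $r=r_*$, (3.3) shows that $\|x^{k+1}\|-\|x^k\|$ is bounded above. Hence Definition 2.2(i) holds with $r_k=R_k+c+r_*$. □

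We can now show that the direction depends on neither the method nor the initial point.

**Theorem 3.1** *Let $F$ be pseudo-monotone and $X^*=\emptyset$. A locally contractive or locally expansive sequence escapes in the direction $u$ if and only if the problem has the escape direction $u$. In that case $x^k/R_k\to u$.*

*Proof* Let $\tau(s)=\min\{k:\|x^k\|\ge s\}$. Then $\|x^{\tau(s)}\|=R_{\tau(s)}$, and both $R_{\tau(s)}/s$ and $r_{\tau(s)}/s$ tend to $1$ as $s\to\infty$. Fix $\theta\in(0,1)$.

Consider first a locally contractive sequence. With $\delta=\sum\delta_k$, we have

$$\|x^k-z(r)\|^2\le\|x^j-z(r)\|^2+\delta\qquad(j\le k,\ r\ge r_k).\tag{3.5}$$

Suppose $\hat z(r)\to u$, and put $\mu=\limsup_k\|x^k/R_k-u\|^2\le4$. Apply (3.5) with $r=r_k$ and $j=\tau(\theta R_k)\le k$, and divide by $R_k^2$. As $k\to\infty$, we have $j\to\infty$ and

$$\|x^k/R_k-u\|^2\le\|\theta\hat x^j-u\|^2+o(1)=(1-\theta)^2+\theta\|\hat x^j-u\|^2+o(1).$$

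Since $\hat x^j=x^j/R_j$, it follows that $\mu\le(1-\theta)^2+\theta\mu$, that is, $\mu\le1-\theta$. Letting $\theta\to1$ gives $x^k/R_k\to u$. In particular, the sequence escapes in the direction $u$.

Conversely, suppose $\hat x^k\to u$. For large $r$, (3.5) applies with $j=\tau(\theta^2r)$ and $k=\tau(\theta r)$. Division by $r^2$ gives

$$\|\theta u-\hat z(r)\|^2\le\|\theta^2u-\hat z(r)\|^2+o(1).$$

Thus $\liminf_r\langle u,\hat z(r)\rangle\ge(\theta+\theta^2)/2$. Letting $\theta\to1$ gives $\hat z(r)\to u$.

Now consider a locally expansive sequence. Here $\|x^k\|\le R_k\le\|x^k\|+2\|x^0\|$, and

$$\|z(r)-x^k\|^2\le\|z(r)-x^0\|^2-\|x^k-x^0\|^2\qquad(r\ge r_k).$$

With $r=r_k$, this yields $\|z(r_k)-x^k\|=o(R_k)$. So $\hat z(r)\to u$ implies $x^k/R_k\to u$. Conversely, if $\hat x^k\to u$, the choice $k=\tau(\theta r)$ yields $\limsup_r\|\hat z(r)-\theta u\|^2\le1-\theta^2$. We again let $\theta\to1$. □

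For monotone problems the speed is also independent of the choice among (a)–(d). Define

$$\Theta(R)=\int_{r_*}^R\frac{dr}{\omega(r)},\qquad\rho=\Theta^{-1}.$$

By Lemma 3.2, $\rho$ is increasing and Lipschitz on $[0,\infty)$.

**Theorem 3.2** *Let $F+N_X$ be maximal monotone and $X^*=\emptyset$, and suppose that the problem has the escape direction $u$. Then every sequence generated by (a), (b), (c) or (d) satisfies*

$$x^k/\rho(t_k)\to u.$$

*Proof* By Theorem 3.1 it suffices to prove that $\rho(t_k)/R_k\to1$. Fix $\varepsilon\in(0,1)$ and put $q=1+\varepsilon^2$ and $\Delta(s)=t_{\tau(qs)}-t_{\tau(s)}$.

For fixed $p>0$, sum (3.3) with $r=ps$ over $\tau(s)\le k<\tau(qs)$. In this range $\|x^k\|<qs$. Since $x^{\tau(s)}=su+o(s)$ and $z(ps)=psu+o(s)$, we obtain

$$\big((q-1)(q+1-2p)+o(1)\big)s^2\le2\omega(ps)\Delta(s)\big((q-p)s+c\big).$$

Use this for $p_-=1-\varepsilon$ and for $p_+=q+\varepsilon$, noting that $q-p_+<0$. For large $s$,

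$$\omega(p_-s)\Delta(s)\ge\Big(\frac{2+\varepsilon}{2+2\varepsilon}+o(1)\Big)(q-1)s\ge p_-(q-1)s,$$

$$\omega(p_+s)\Delta(s)\le\Big(1+\frac\varepsilon2+o(1)\Big)(q-1)s\le p_+(q-1)s.$$

As $1/\omega$ is nondecreasing,

$$\Theta(p_-s)-\Theta(p_-s/q)\le\Delta(s)\le\Theta(p_+qs)-\Theta(p_+s).$$

These inequalities telescope along $s=q^i$. If $q^m\le R_k<q^{m+1}$, then $\tau(q^m)\le k<\tau(q^{m+1})$, and so

$$\Theta(p_-q^{-2}R_k)-O(1)\le t_k\le\Theta(p_+qR_k)+O(1).$$

Applying $\rho$ shows that all cluster points of $\rho(t_k)/R_k$ lie in $[p_-q^{-2},p_+q]$. Let $\varepsilon\to0$. □

It remains to decide when the direction exists. This is now a question about the path $z(r)$ alone.

**Corollary 3.1** *Let $F$ be pseudo-monotone and $X^*=\emptyset$.*

(i) *If $A=F+N_X$ is maximal monotone and $v=P_{\overline{\operatorname{ran}}A}(0)\ne0$, the escape direction is $-\hat v$.*

(ii) *If $\mathcal H=\mathbb R^n$ and the graph of $F$ is definable in an o-minimal expansion of the real field, the escape direction exists.*

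*In both cases, every locally contractive or locally expansive sequence escapes in that direction.*

(iii) *If $\mathcal H=\mathbb R^n$, the graph of $F$ is semialgebraic and $A$ is maximal monotone, then there are a rational $\gamma\in(0,1]$ and $w\neq0$ such that $x^k/t_k^\gamma\to w$ for all sequences generated by (a)–(d).*

*Proof* (i) For $a\in A(y)$, monotonicity gives $\omega(r)(r-\|y\|)\le\|a\|(r+\|y\|)$. Hence $\lim\omega(r)\le\|v\|$. The vectors $-\omega(r)\hat z(r)$ lie in the closed convex set $\overline{\operatorname{ran}}\,A$, so they converge to $v$.

(ii) The set $Z(r)$ is described by a first-order formula in the graph of $F$. So the coordinates of $\hat z(r)$ are bounded definable functions, and they converge by Lemma 2.1(iii).

(iii) Choose the least multiplier $\omega(r)$, which exists since $A(z(r))$ is closed. It is semialgebraic and nonincreasing, so $\omega(r)\sim cr^{-\alpha}$ with $c>0$ and rational $\alpha\ge0$. Then $\rho(t)\sim(c(1+\alpha)t)^{\gamma}$ with $\gamma=1/(1+\alpha)$. Apply Theorem 3.2. □

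**Remark 3.2** For the iterates of a nonexpansive mapping, (i) is contained in Pazy's theorem. Parts (ii) and (iii) also cover $v=0$. For example, (iii) applies to the Douglas–Rachford operator of any semidefinite program whenever that operator has no fixed point. On the other hand, if $T$ is the counterexample of [12] and $F=I-T$, Theorem 3.1 shows that none of the sequences above has a direction.

We now ask whether some other method can force a direction on every problem.

**Definition 3.1** A *method* is given $X$ and $x^0$. It queries points $y\in X$ one at a time and receives an element of $F(y)$. After $k$ answers it outputs $x^k$. Queries and outputs are arbitrary deterministic functions of the earlier answers. The method has *ratio* $\Lambda$ on a class of problems if the following hold for each problem in the class and all valid answers.

(i) If $X^*\ne\emptyset$, then $x^k\to x^*\in X^*$ with $\|x^*-x^0\|\le\Lambda\operatorname{dist}(x^0,X^*)$.

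(ii) If $X^*=\emptyset$, then $\{x^k\}$ escapes in some direction.

Algorithms that use finitely many evaluations per iteration fit this definition by repeating iterates.

Our construction needs a center for convex cones that remains continuous when the dimension drops. Let $\mathcal Q$ be the set of nonzero pointed closed convex cones in $\mathbb R^n$. We metrize it by the Hausdorff distance between intersections with $B_1$.

**Lemma 3.4** *There is a continuous map $e$ from $\mathcal Q$ to the unit sphere such that*

$$2^{\dim Q-1}e(Q)-p\in Q,\quad\forall p\in Q\cap B_1 .$$

*Proof* Say that $w$ *dominates* $Q$ if $w-p\in Q$ for all $p\in Q\cap B_1$. Such a $w$ is nonzero and lies in $\operatorname{ri}Q$, and $sw$ dominates $Q$ for all $s\ge1$. Put

$$\Sigma(Q)=\{x\in B_1:2^{\dim Q-1}x\text{ dominates }Q\}.$$

This set is closed and convex, and it contains $\hat x$ whenever it contains $x$.

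Let $j=\dim Q$ and $E=\operatorname{span}Q$. Choose unit vectors $a_1,\dots,a_j\in Q$ whose determinant in $E$ has maximal absolute value. By Cramer's rule, each $p\in Q\cap B_1$ has coordinates at most $1$ in this basis. So $a_1+\dots+a_j$ dominates $Q$, and $\Sigma(Q)\ne\emptyset$. If $j\ge2$, this sum has norm less than $j\le2^{j-1}$. By convexity, the points of norm less than $1$ are then dense in $\Sigma(Q)$.

We show that $\Sigma$ is lower semi-continuous. Let $Q_k\to Q$. If $j=1$, any unit vectors in $\Sigma(Q_k)$ converge to the unit generator of $Q$, which is the only point of $\Sigma(Q)$.

Let $j\ge2$, $x\in\Sigma(Q)$ and $\|x\|<1$. Take $\varepsilon>0$ with $(1+\varepsilon)\|x\|<1$ and put $w=(1+\varepsilon)2^{j-1}x$. The compact set $w-(Q\cap B_1)$ lies in $\operatorname{ri}Q$, so it has a compact neighborhood $D\subset\operatorname{ri}Q$ in $E$. Let $\pi=P_E$. The sets $\pi Q_k$ are convex and approximate each point of $Q$, so $D\subset\pi Q_k$ for large $k$. Define

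$$\Phi_k=\{y\in Q_k:\pi y=w\}.$$

For large $k$, every $p\in Q_k\cap B_1$ satisfies $w-\pi p\in D$. Hence there is $q\in\Phi_k$ with $q-p\in Q_k$.

Since $\|y-\pi y\|=o(1)\|y\|$ uniformly on $Q_k$, the sets $\Phi_k$ are eventually compact and shrink to $w$. Their centroids $c_k$ therefore converge to $w$. Also $\dim\Phi_k\le d_k:=\dim Q_k-j$, because $\pi$ maps $\operatorname{span}Q_k$ onto $E$. By Lemma 2.1(v), $(d_k+1)c_k-q\in Q_k$ for all $q\in\Phi_k$. Thus $(d_k+1)c_k$ dominates $Q_k$, and so does $2^{d_k}c_k$.

It follows that $2^{1-j}c_k\in\Sigma(Q_k)$ for large $k$, and these points converge to $(1+\varepsilon)x$. Letting $\varepsilon\to0$ and using density proves lower semi-continuity. Now take a continuous selection by Lemma 2.1(iv) and normalize it. □

Put $e(\{0\})=0$, and write $K^+=\{y:\langle y,x\rangle\ge0,\ \forall x\in K\}$. The following algorithm shows what is attainable; we make no claim about its efficiency.

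**Algorithm 3.1**

Step 0: Translate so that $x^0=0$. Choose a sequence $y^1,y^2,\dots$ dense in $X$, and set $k=1$.

Step 1: Obtain $\zeta^k\in F(y^k)$ and set

$$C_k=\{x\in X:\langle\zeta^j,y^j-x\rangle\ge0,\ j\le k\},\qquad p^k=P_{C_k}(0).$$

Let $K_k$ be the recession cone of $C_k$, and let $Q_k=K_k\cap K_k^+$.

Step 2: If $\zeta^j=0$ for some $j\le k$, put $x^k=p^k$. Otherwise put

$$\Lambda_k=2^{n-2}\big(1+\min\{1,\|p^k\|\operatorname{vol}(K_k\cap B_1)\}\big),\qquad D_k=C_k\cap B_{\Lambda_k\|p^k\|},$$

$$x^k=P_{D_k}\big(\Lambda_k\|p^k\|\,e(Q_k)\big).$$

Increase $k$ by one and return to Step 1.

**Theorem 3.3** *Let $n\ge3$. Algorithm 3.1 has ratio $2^{n-2}$ on the class of problems in $\mathbb R^n$ for which $F$ is pseudo-monotone and upper semi-continuous with nonempty compact values.*

*Proof* Each $C_k$ contains $Z(r)$ for large $r$, so it is nonempty. We claim that $\bigcap C_k=X^*$. Clearly $X^*\subset C_k$. If $z\in X\setminus X^*$, choose $y\in X$ and $\zeta\in F(y)$ with $\langle\zeta,y-z\rangle<0$, and put $w=(y+z)/2$. Pseudo-monotonicity gives $\langle\xi,w-z\rangle<0$ for all $\xi\in F(w)$. By compactness and upper semi-continuity, $\langle\zeta^j,y^j-z\rangle<0$ for $y^j$ near $w$. This proves the claim.

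Let $K=\bigcap K_k$ and $Q=K\cap K^+$. We show that $Q_k\to Q$. All cluster points of elements of $Q_k$ lie in $Q$, since $K_k^+\subset K^+$. The convex set $\bigcup K_k^+$ is dense in $K^+$, so it contains $\operatorname{ri}K^+$. Thus each point of $K\cap\operatorname{ri}K^+$ lies in $Q_k$ for large $k$. This intersection is nonempty: otherwise some $y\ne0$ would be nonnegative on $K$ and nonpositive on $K^+$, giving $\langle y,y\rangle\le0$. It is therefore dense in $Q$, and $Q_k\to Q$.

All these cones are pointed, and $Q=\{0\}$ forces $Q_k=\{0\}$ for large $k$. Hence $e(Q_k)\to e(Q)$.

Suppose $X^*\ne\emptyset$. Then $p^k\to p^*=P_{X^*}(0)$. If some $\zeta^j$ vanishes or $p^*=0$, we get $x^k\to p^*$. Otherwise $X^*$ has empty interior, since $y^j\in\operatorname{int}X^*$ would force $\zeta^j=0$. Its recession cone $K$ then has volume zero, so $\Lambda_k\to2^{n-2}>1$.

The sets $D_k$ converge to $D=X^*\cap B_{2^{n-2}\|p^*\|}$. Indeed, their cluster points lie in $D$, and for $z\in D$ and $\theta\in(0,1)$, the point $\theta z+(1-\theta)p^*$ lies in $D_k$ for large $k$. Hence $x^k$ converges to $P_D(2^{n-2}\|p^*\|e(Q))\in D$, as required.

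Suppose $X^*=\emptyset$. No $\zeta^j$ vanishes, since that would give $y^j\in X^*$. Also $\|x^k\|\ge\|p^k\|\to\infty$. Take any subsequence along which $\hat p^k\to p$ and $\Lambda_k\to\bar\Lambda\ge2$. The vector $p$ is a recession direction of every $C_j$, and $p^k\in K_k^+\subset K^+$. So $p\in Q$, and in particular $Q\neq\{0\}$.

If $\dim K=n$, then $\bar\Lambda=2^{n-1}$. Otherwise $\dim Q\le n-1$. In both cases $\bar\Lambda\ge2^{\dim Q-1}$, so Lemma 3.4 gives

$$w=\bar\Lambda e(Q)-p\in Q\subset K_k .$$

For $\theta\in(0,1)$, the point $p^k+\theta\|p^k\|w$ lies in $C_k$. After division by $\|p^k\|$ it converges to $(1-\theta)p+\theta\bar\Lambda e(Q)$, whose norm is less than $\bar\Lambda$. It therefore lies in $D_k$ for large $k$. By the definition of $x^k$,

$$\limsup\big\|x^k/\|p^k\|-\bar\Lambda e(Q)\big\|\le(1-\theta)\|w\|.$$

Letting $\theta\to1$ gives $\hat x^k\to e(Q)$ along the subsequence. The limit does not depend on the subsequence, so the whole sequence escapes in the direction $e(Q)$. □

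Finally, we show that the factor cannot be improved, even for smooth convex minimization. The proof uses a resisting oracle in the sense of Nemirovsky and Yudin [22].

**Theorem 3.4** *Let $\dim\mathcal H\ge n\ge3$, $X=\mathcal H$ and $x^0=0$. If a method has ratio $\Lambda$ on the class of $1$-Lipschitz gradients of convex functions, then $\Lambda\ge2^{n-2}$. In particular, no finite ratio is possible in infinite dimension.*

*Proof* Put $m=n-1$. Fix a subspace $\mathbb R^m\times\mathbb R$ of $\mathcal H$, and identify $\mathbb R^m$ with $\mathbb R^m\times\{0\}$.

*Step 1: a family of problems.* A *chain* is a finite or infinite sequence $(S_i,w_i)_{i\ge1}$ with $0<w_i\le2^{-i}$ and decreasing sets

$$S_i=(a_i+K_i)\times I_i .$$

Here $a_i\in\mathbb R^m$, $K_i\subset\mathbb R^m$ is a closed convex cone, and $I_i\subset[0,1]$ is a closed nondegenerate interval. An infinite chain defines

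$$f(x)=\sup_i\ w_i\,\frac{\operatorname{dist}(x,S_i)^2}{(1+\operatorname{dist}(0,S_i))^2},\qquad F=I-\operatorname{prox}_f .$$

The $i$th term is at most $w_i(1+\|x\|)^2$, so $f$ is convex and continuous. The mapping $F$ is the $1$-Lipschitz gradient of its Moreau envelope.

We have $f(P_{S_i}(0))\le2^{1-i}$, so $\inf f=0$ and $X^*=\bigcap S_i$. At a point $q\in X^*$ we have $0\le f(x)\le\|x-q\|^2$, so $\partial f(q)=\{0\}$. Consequently, $f(\operatorname{prox}_f(y))>0$ whenever $y\notin X^*$.

A *position* is a finite chain together with a bound $\eta>0$. Its *continuations* are the infinite chains that begin with it and whose later weights are at most $\eta$. A *refinement* is a longer initial part of a continuation, with a smaller bound. An infinite sequence of successive refinements defines a chain that continues all of them. A position *fixes* an answer or an iterate if it is the same on all continuations.

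*Step 2: fixing iterates.* We need two facts.

(F1) Suppose that, on some continuation of a position, none of the first $k$ queries is a solution. Then every sufficiently long initial part of this continuation, with a sufficiently small bound, is a refinement that fixes these $k$ answers and hence $x^k$.

Indeed, let $y$ be one of the queries and $q=\operatorname{prox}_f(y)$, so that $f(q)>0$. Near $q$, all terms with sufficiently small weight are less than $f(q)/2$. Changing such terms does not change $f$ near $q$, so it preserves $y-q\in\partial f(q)$. The answer at $y$ is therefore unchanged.

(F2) A position ending in $(a+K)\times I$ has a refinement, with the same first factor $a+K$, that fixes an iterate $x^k$ of arbitrarily large index satisfying

$$\operatorname{dist}(x^k,a+K)\le2,\qquad\|x^k\|\le\Lambda(\|a\|+1)+1.$$

To see this, suppose that the first $l\ge0$ answers are fixed and that the corresponding queries lie outside the last set. The next query is then determined. Append a set with a smaller interval that excludes it, and use (F1) to fix its answer, keeping the first factor. Repeating this gives a continuation on which no query is a solution. Its solution set $(a+K)\times\bigcap I_i$ is nonempty and within distance $\|a\|+1$ of $0$. The iterates therefore converge to a solution of norm at most $\Lambda(\|a\|+1)$. Apply (F1) with a large $k$.

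*Step 3: halving a coordinate of the direction.* Fix $\varepsilon>0$. For a finite set $V\subset\mathbb R^m$, call a chain *$V$-proper* if $V$ lies in the interior, relative to $\mathbb R^m$, of each of its cones. For an unsolvable infinite chain, let $U$ be the direction in which the method escapes. We prove the following for $j=0,\dots,m-1$.

*Claim.* There are a linearly independent set $V=\{v_0,\dots,v_j\}\subset\mathbb R^m$ with $\|v_0\|<1+\varepsilon$ and a $V$-proper position $\Pi$ such that

$$\beta(U)\le2^{-j}+\varepsilon\tag{3.6}$$

on every unsolvable $V$-proper continuation of $\Pi$. Here $\beta$ is the linear functional that equals $1$ at $v_0$ and vanishes at $v_1,\dots,v_j$ and on $V^\perp$.

For $j=0$, take a unit vector $v_0$ and $S_1=\mathbb R^m\times[0,1]$.

Suppose the claim holds for some $j<m-1$. Choose a small nonzero $h\in\mathbb R^m\cap V^\perp$ and put

$$V'=\{v_0+h,\ v_0-h,\ v_1,\dots,v_j\},$$

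so that $\Pi$ is $V'$-proper and $\|v_0\pm h\|<1+\varepsilon$. Let $\beta_\pm$ be the functionals associated with $v_0\pm h$ in $V'$. Then $\beta_++\beta_-=\beta$. Put $c=2^{-j-1}+\varepsilon$.

Suppose the claim fails for $j+1$. Then, for either sign, every $V'$-proper position has an unsolvable $V'$-proper continuation with $\beta_\pm(U)>c$. By (F1), we can refine that position so as to fix an iterate of arbitrarily large index with $\beta_\pm(\hat x^k)>c$. We can also make its last set arbitrarily far from $0$.

Starting from $\Pi$, do this infinitely often with alternating signs. The resulting chain is unsolvable and $V'$-proper, hence $V$-proper. Its direction satisfies both $\beta_+(U)\ge c$ and $\beta_-(U)\ge c$. So $\beta(U)\ge2^{-j}+2\varepsilon$, which contradicts (3.6). This proves the claim.

*Step 4: conclusion.* Take $j=m-1=n-2$. Now $V$ is a basis of $\mathbb R^m$. Let $\beta_0=\beta,\beta_1,\dots,\beta_{m-1}$ be its coordinate functionals, and let $\ell$ be their sum. If $\Pi$ ends with first factor $a^{(0)}+K$, define for $i\ge1$

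$$K^{(i)}=\{x\in K:\beta_l(x)\ge-\ell(x)/i\ \text{ for all }l\},$$

$$s_i=i\,(1+\|a^{(i-1)}\|),\qquad a^{(i)}=a^{(i-1)}+s_iv_0 .$$

Summing the defining inequalities shows that $\ell\ge0$ on $K^{(i)}$. Hence these cones decrease. They contain $V$ in their interiors, and $\beta\ge0$ on their intersection.

For $i=1,2,\dots$, append a set with first factor $a^{(i)}+K^{(i)}$, and apply (F2) to fix an iterate $x^{k_i}$ with $k_i\ge i$. The resulting continuation of $\Pi$ is $V$-proper. It is unsolvable because $\ell(a^{(i)})\to\infty$.

Since $a^{(i)}/s_i\to v_0$, the estimates in (F2) show that $x^{k_i}/s_i$ has a cluster point $\bar x\in v_0+\bigcap K^{(i)}$ with $\|\bar x\|\le\Lambda\|v_0\|$. Then $\beta(\bar x)\ge1$ and $U=\bar x/\|\bar x\|$. By (3.6),

$$\frac1{\Lambda(1+\varepsilon)}\le\beta(U)\le2^{2-n}+\varepsilon .$$

Letting $\varepsilon\to0$ completes the proof. □

**Remark 3.3** A method that always finds the closest solution satisfies Definition 3.1(i) with $\Lambda=1$. A convergent method with the contraction property satisfies it with $\Lambda=2$. Hence every deterministic method of the first kind fails to have an escape direction on some unsolvable smooth convex problem in $\mathbb R^3$, and every one of the second kind fails in $\mathbb R^4$. This holds however the trial points are chosen.
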